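# On the Asymptotic Distribution of the Minimum Empirical Risk without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum empirical risk (MER) is the basic statistic for assessing and comparing models. Its general limit theory rests on a uniform central limit theorem for the loss class. In infinite-dimensional convex learning, however, even the uniform law of large numbers can fail. We prove that convex Lipschitz losses need neither. On every bounded separable Hadamard space, and in particular on balls of Hilbert space, the $\sqrt n$-blowup of the MER converges to the infimum of a Gaussian process over the solution set. We assume no compactness, entropy bound, smoothness, strong convexity or uniqueness. In a separable reflexive Banach space, the same theorem holds if and only if the dual has type 2. In Banach spaces we also reduce the problem to a limit theorem for a single random vector, which covers dependent data. When the optimal loss is unique, Wald intervals are valid even at an empirical minimizer that does not generalize, whereas two bootstraps designed for Donsker classes can diverge. As an application, we obtain the limit law of the Wasserstein variance in every dimension.

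## 1. Introduction

Empirical risk minimization replaces the problem

$$\psi^*=\inf_{x\in\mathcal X}\mathbb E\,l(x,Z)\qquad\text{by}\qquad \hat\psi_n=\inf_{x\in\mathcal X}\frac1n\sum_{i=1}^n l(x,Z_i).$$

Confidence intervals for $\psi^*$, and tests between models, require the distribution of the MER $\hat\psi_n$.

Shapiro (1991) found its limit for Lipschitz losses on compact Euclidean sets. Westerhout et al. (2024) extended the result to arbitrary hypothesis spaces and dependent data, and developed the corresponding inference. Both apply a delta method to the infimum map, so both need the whole empirical risk process to converge. For independent and identically distributed (IID) data, this means that the loss class must be Donsker. Work in infinite dimensions has therefore concentrated on problems where such convergence can be verified (Römisch & Surowiec, 2024; Aronna et al., 2026). Uniform bounds also underlie the rates of Nguyen et al. (2026). In metric spaces, the limit theorem of Dubey & Müller (2019) assumes entropy conditions, and that of Brunel (2023) concerns finite-dimensional manifolds.

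This leaves out one of the standard models of learning theory: a convex Lipschitz loss on a ball of Hilbert space. Shalev-Shwartz et al. (2010) showed that such problems are learnable, although the empirical risk need not converge uniformly and its minimizers need not generalize. Dimension-free bounds of order $n^{-1/2}$ for the MER follow from their stability argument, and from the subgradient argument of Guigues et al. (2017). Such bounds do not determine a limit law, because they allow an overfitting bias as large as the fluctuations. We show that this extra bias always vanishes. We know of no earlier result to this effect, even in Hilbert space.

Our contributions are the following.

1. We prove Shapiro's limit law for all convex Lipschitz losses on bounded separable Hadamard spaces, under second moments alone (Theorem 4.2).
2. We characterize the separable reflexive Banach spaces in which this law holds. We also identify the condition that replaces uniform convergence for dependent data (Theorems 4.3 and 4.4).
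3. We determine which standard inference procedures remain valid (Section 5). For smooth losses, we give a finite-sample approximation that is uniform over all dimensions (Theorem 6.2).

## 2. Formal problem setup

We use the notation of Westerhout et al. (2024). The data $Z_i$ take values in a measurable space $\mathcal Z$ and have common law $P$. Their empirical measure is $P_n$, and $\mathbb G_n=\sqrt n(P_n-P)$. The hypothesis space $(\mathcal X,d)$ is a non-empty metric space of diameter $D$. For a loss $l:\mathcal X\times\mathcal Z\to\mathbb R$, write

$$l_x=l(x,\cdot),\qquad f(x)=Pl_x,\qquad \hat f_n(x)=P_nl_x .$$

The sets of minimizers of $f$ and $\hat f_n$ are $\mathcal S$ and $\mathcal S_n$, and $\mathcal S^\epsilon=\{f\le\psi^*+\epsilon\}$. We study

$$T_n=\sqrt n(\hat\psi_n-\psi^*).$$

Let $F$ be a separable centered Gaussian process on $\mathcal S$ with covariance $\operatorname{Cov}(l_x(Z),l_{x'}(Z))$, and put $F^*=\inf_{\mathcal S}F$. In our theorems $\mathcal X$ is separable and $l$ is continuous in $x$, so these infima are measurable.

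## 3. Technical preliminaries

**Hadamard spaces** A Hadamard space is a complete metric space in which any $x,x'$ are joined by a geodesic $t\mapsto[x,x']_t$, $t\in[0,1]$, such that for every $w$,

$$d(w,[x,x']_t)^2\le(1-t)d(w,x)^2+t\,d(w,x')^2-t(1-t)d(x,x')^2. \tag{1}$$

Geodesics are unique and depend continuously on their endpoints. A function is convex if it is convex along geodesics. Examples include Hilbert spaces, hyperbolic spaces, spaces of phylogenetic trees, and their closed convex subsets. See Bačák (2014) for these statements and for the Hadamard case of the next one.

**Fact 3.1.** *In a Hadamard space or a reflexive Banach space, a decreasing sequence of non-empty bounded closed convex sets has a common point. In particular, convex Lipschitz functions attain their infimum on such sets.*

**Type** A Banach space has type 2 if $\mathbb E\|\sum_i\varepsilon_iu_i\|^2\le K\sum_i\|u_i\|^2$ for some $K$ and all finite families $(u_i)$, where the $\varepsilon_i$ are independent uniform signs. Closed subspaces of $\mathcal L^r$, $2\le r<\infty$, have type 2. The following is due to Hoffmann-Jørgensen & Pisier (1976); see Ledoux & Talagrand (1991, Prop. 9.11 and Thm. 10.5).

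**Fact 3.2.** *A separable Banach space has type 2 if and only if $n^{-1/2}\sum_{i\le n}U_i$ converges weakly for every centered IID sequence with $\mathbb E\|U_1\|^2<\infty$. In that case these sums have bounded second moments.*

**Multipliers** Let $\mathcal X$ be a closed convex subset of a separable reflexive Banach space $\mathcal B$. Suppose that $l(\cdot,z)$ is convex and $L(z)$-Lipschitz, and that $L$ and each $l_x$ are integrable.

**Fact 3.3.** *For each $w\in\mathcal X$ there is a measurable $g_w:\mathcal Z\to\mathcal B^*$ with $\|g_w\|\le L$ such that, for $P$-almost every $z$,*

$$l(x,z)\ge l(w,z)+\langle g_w(z),x-w\rangle\quad\text{for all }x\in\mathcal X. \tag{2}$$

*If $w\in\mathcal S$, it can be chosen so that $\langle Pg_w,x-w\rangle\ge0$ on $\mathcal X$.*

We call the latter choice a *multiplier* at $w$. To obtain Fact 3.3, extend the loss to $\mathcal B$ by $\inf_{y\in\mathcal X}\{l(y,z)+L(z)\|x-y\|\}$. Then apply the first-order optimality condition and the interchange of subdifferential and integral (Strassen, 1965; Clarke, 1983, Thm. 2.7.2).

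## 4. Main results

Our point of comparison is Theorem 4.2 of Westerhout et al. (2024).

**Fact 4.1.** *Suppose that $f$ and $\hat f_n$ are bounded, $\tau_n\to\infty$, and $\tau_n(\hat f_n-f)\rightsquigarrow\Phi$ in $\ell^\infty(\mathcal X)$ with $\Phi$ Borel measurable. Then $\tau_n(\hat\psi_n-\psi^*)\rightsquigarrow\lim_{\epsilon\searrow0}\inf_{\mathcal S^\epsilon}\Phi$.*

We drop the convergence in $\ell^\infty(\mathcal X)$ and assume the following.

**A1** $\mathcal X$ is bounded, and it is either (H) a separable Hadamard space, or (B) a closed convex subset of a separable reflexive Banach space whose dual has type 2.

**A2** Each $l_x$ is measurable. Each $l(\cdot,z)$ is convex and $L(z)$-Lipschitz, where $L$ is measurable.

**A3** The data are IID, $PL^2<\infty$, and $Pl_{\bar x}^2<\infty$ for some $\bar x\in\mathcal X$.

**Theorem 4.2.** *Under A1–A3, $\mathcal S$ is non-empty, $F^*$ is integrable, and*

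$$T_n\rightsquigarrow F^*,\qquad \mathbb ET_n\to\mathbb EF^*, \tag{3}$$

$$\mathbb E\Big|\hat\psi_n-\inf_{\mathcal S}\hat f_n\Big|=o(n^{-1/2}). \tag{4}$$

*Moreover, for every sequence $(x_i)$ that is dense in $\mathcal S$,*

$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb E\Big|T_n-\min_{i\le k}\mathbb G_nl_{x_i}\Big|=0. \tag{5}$$

To see that Fact 4.1 does not apply under A1–A3, take the following variant of the example of Shalev-Shwartz et al. (2010). Let $\mathcal X$ be the unit ball of $\ell^2$, let $Z=(Z^0,Z^1,\dots)$ consist of independent fair bits, and put

$$l(x,z)=z^0+\Big(\sum_{j\ge1}z^jx_j^2\Big)^{1/2}. \tag{6}$$

Here $\mathcal S=\{0\}$. Almost surely, some coordinate $j\ge1$ vanishes on the whole sample. The basis vector $e_j$ then minimizes $\hat f_n$ and has excess risk $1/2$.

Convexity cannot be omitted. If the square root in (6) is subtracted instead, then $\hat\psi_n\to-1/2$ while $\psi^*\ge1/2-1/\sqrt2$. Separability cannot be omitted either. On the unit ball of $\ell^2([0,1])$, with $Z$ uniform and $l(x,z)=-x_z$, we have $F=0$ and $T_n=-1$. The dimension-free rate bounds hold in this last example, so they alone cannot imply the theorem.

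**A replacement for uniform convergence** In Banach spaces, the limit is governed by one random vector. Assume:

**B1** $\mathcal X$ is a bounded closed convex subset of a separable reflexive Banach space $\mathcal B$. Condition A2 holds, $L$ and each $l_x$ are integrable, and the data are stationary and ergodic.

**Theorem 4.3.** *Assume B1. Let $g$ be a multiplier at $x^*\in\mathcal S$, and let $0<\tau_n\to\infty$. If $\tau_n(P_n-P)g$ is tight in $\mathcal B^*$, then*

$$\hat\psi_n=\inf_{\mathcal S}\hat f_n+o_{\mathbb P}(\tau_n^{-1}).$$

*If $\tau_n(P_n-P)(l_{x^*},g)\rightsquigarrow(\zeta,\xi)$ in $\mathbb R\times\mathcal B^*$, then*

$$\tau_n(\hat\psi_n-\psi^*)\rightsquigarrow\zeta+\inf_{x\in\mathcal S}\langle\xi,x-x^*\rangle .$$

For example, let $\mathcal B$ be a Hilbert space and let $L,l_{x^*}\in\mathcal L^p(P)$ with $p>2$. If the mixing coefficients satisfy $\sum_kk^{2/(p-2)}\beta(k)<\infty$, then $\mathbb G_n(l_{x^*},g)$ has a Gaussian limit (Merlevède et al., 1997). This is the mixing condition C2 of Westerhout et al. (2024), and their entropy condition C1 is no longer needed.

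The hypotheses on the multiplier and on the space are sharp.

**Theorem 4.4.** *Let $\mathcal X$ be the unit ball of a separable reflexive Banach space $\mathcal B$.*

*(i) Let $g:\mathcal Z\to\mathcal B^*$ be integrable with $Pg=0$, and suppose that $\tau_nP_ng$ is not tight. Then there is a convex Lipschitz $\phi\ge0$ with $\phi(0)=0$ that has the following property. For the loss $\langle g(z),x\rangle+\phi(x)$, which has $\psi^*=0$ and multiplier $g$ at $0$, either $\tau_n\hat\psi_n$ is not tight, or $\mathcal S=\{0\}$ and $\tau_n\hat\psi_n$ does not tend to $0$ in probability.*

*(ii) The convergence $T_n\rightsquigarrow F^*$, with $F^*$ finite, holds for all problems on $\mathcal X$ satisfying A2 and A3 if and only if $\mathcal B^*$ has type 2.*

Thus, for $1<r<\infty$, the limit law holds on the ball of $\ell^r$ exactly when $r\le2$.

## 5. Statistical inference

The limit $F^*$ is normal under the following condition, which allows many minimizers.

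**C1** There is a function $h^*$ with variance $\sigma^2>0$ such that $l_x=h^*$ almost surely for each $x\in\mathcal S$.

For non-negative weights $W_i$ independent of the data, let $f_n^{\rm b}(x)=\sum_iW_il(x,Z_i)/\sum_iW_i$.

**Theorem 5.1.** *Assume A1–A3.*

*(i) Let $m\to\infty$ and $m/n\to0$, and let $\hat\psi_I$ be the MER of the subsample $I$. The empirical law of $\sqrt m(\hat\psi_I-\hat\psi_n)$, over all $I$ of size $m$, converges weakly in probability to the law of $F^*$.*

*(ii) Assume C1. Let $\hat x_n$ be any estimator with $\hat f_n(\hat x_n)\le\hat\psi_n+o_{\mathbb P}(n^{-1/2})$, and let $\hat\sigma_n^2$ be the sample variance of its training losses $l(\hat x_n,Z_i)$. Then*

$$P_n(l_{\hat x_n}-h^*)^2\xrightarrow{\ \mathbb P\ }0\qquad\text{and}\qquad T_n/\hat\sigma_n\rightsquigarrow\mathrm N(0,1).$$

*(iii) Assume C1, and let the weights be IID standard exponential. The conditional law of $\sqrt n(\inf_{\mathcal X}f_n^{\rm b}-\hat\psi_n)$ given the data converges weakly in probability to $\mathrm N(0,\sigma^2)$.*

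Part (ii) applies to the minimizer $e_j$ in example (6). Its training losses give a valid interval for $\psi^*$, although its expected loss does not converge to $\psi^*$.

Westerhout et al. (2024) use two modified bootstraps, based on Fang & Santos (2019), Hong & Li (2018) and Firpo et al. (2023). With $\mathbb B_n=\sqrt n(f_n^{\rm b}-\hat f_n)$, these are

$$\hat\iota_n=s_n^{-1}\Big\{\inf_{\mathcal X}(\hat f_n+s_n\mathbb B_n)-\hat\psi_n\Big\},\qquad \tilde\iota_n=\inf\big\{\mathbb B_n(x):\hat f_n(x)\le\hat\psi_n+s_n\big\},$$

where $s_n\to0$ and $\sqrt n\,s_n\to\infty$. Both are consistent for Donsker classes. Neither extends to our setting.

**Proposition 5.2.** *In example (6), with the weights of the nonparametric bootstrap, $\hat\iota_n$ and $\tilde\iota_n$ tend to $-\infty$ in probability for every such sequence $(s_n)$.*

**Model selection** Consider two problems, indexed by $0$ and $1$, that use the same data. Define $F$ jointly on their solution sets $\mathcal S^{(0)}$ and $\mathcal S^{(1)}$.

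**Corollary 5.3.** *If both problems satisfy A1–A3 and $\psi_0^*=\psi_1^*$, then*

$$\sqrt n(\hat\psi_{1,n}-\hat\psi_{0,n})\rightsquigarrow\inf_{\mathcal S^{(1)}}F-\inf_{\mathcal S^{(0)}}F.$$

## 6. Incremental hypothesis spaces

Theorem 4.2 places no upper limit on how quickly a sieve may grow.

**Corollary 6.1.** *Assume A1–A3, and let $\mathcal X_n\subseteq\mathcal X$. Suppose that each $x\in\mathcal S$ is a limit of points $w_n\in\mathcal X_n$ with $f(w_n)=\psi^*+o(n^{-1/2})$. Then $\inf_{\mathcal X_n}\hat f_n=\hat\psi_n+o_{\mathbb P}(n^{-1/2})$.*

For smooth losses, the space, the loss and the distribution may all change with $n$. Assume:

**D1** $\mathcal X$ is a closed convex subset of a separable Hilbert space, with $D\le1$. The data are IID and each $l_x$ is integrable. Each $l(\cdot,z)$ is convex on the whole space, with a 1-Lipschitz gradient whose norm on $\mathcal X$ is at most 1.

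For $x^*\in\mathcal S$ and $g=\nabla l(x^*,\cdot)$, define

$$\tilde T_n=\mathbb G_nl_{x^*}+\inf_{x\in\mathcal X}\big\{\sqrt n(f(x)-\psi^*)+\langle\mathbb G_ng,x-x^*\rangle\big\}.$$

**Theorem 6.2.** *Under D1, $\mathbb E|T_n-\tilde T_n|\le Cn^{-1/8}$ for all $n$, where $C$ is an absolute constant.*

In particular, if $f(x)-\psi^*\ge\mu\|x-x^*\|^2$, then in every dimension

$$\mathbb E|T_n-\mathbb G_nl_{x^*}|\le Cn^{-1/8}+(4\mu\sqrt n)^{-1}.$$

Such a uniform bound needs smoothness. On the unit ball of $\mathbb R^n$, let $Z$ be uniform on $\{1,\dots,n\}$ and let $l(x,z)=|x_z|-\sum_jx_j/(2n)$. The unique multiplier is $g(z)=e_z/2-\sum_je_j/(2n)$. Direct minimization gives, in probability,

$$T_n\to-\tfrac12\,\mathbb P(N=0)^{1/2},\qquad \tilde T_n\to-\tfrac12\{\mathbb E(N-4)_+^2\}^{1/2},$$

where $N$ is Poisson with mean 1. The two limits differ.

## 7. Applications

### 7.1. Wasserstein variance

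Let $\mathcal X=\mathcal Z$ be the set of Borel probability measures on $[0,1]^k$. For a Lipschitz cost $c$, let $l(\mu,\nu)$ be the optimal transport cost between $\mu$ and $\nu$. For the quadratic cost, $\mathcal S$ is the set of Wasserstein barycenters of $P$, and $\psi^*$ is its Fréchet variance. When $k\ge2$, the entropy integral of this space diverges, so it falls outside the conditions of Dubey & Müller (2019).

**Corollary 7.1.** *For IID data, Theorems 4.2 and 5.1 hold for this loss, for every $k$, $c$ and $P$.*

For the quadratic cost, suppose that $P$ gives positive probability to absolutely continuous measures. The barycenter is then unique by strict convexity (Santambrogio, 2015, Prop. 7.19), and the empirical Fréchet variance is asymptotically normal. No regularity of transport maps is needed.

### 7.2. Fréchet medians

**Corollary 7.2.** *Let $\mathcal X=\mathcal Z$ be a separable Hadamard space, possibly unbounded, and let $l(x,z)=d(x,z)^q$ with $q\ge1$. If the data are IID and $\mathbb E\,d(o,Z)^{2q}<\infty$ for some $o\in\mathcal X$, then $T_n\rightsquigarrow F^*$.*

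The case $q=2$ is simple because the loss is strongly convex. The corollary also covers the median, $q=1$, whose solution set need not be a point.

## 8. Conclusion

For convex Lipschitz losses, the limit law of the MER depends on the geometry of the hypothesis space and does not require uniform convergence. Our results complement the Donsker theory, which remains necessary in our account for non-convex or discontinuous losses. We have not treated dependent data in general Hadamard spaces, or non-reflexive Banach spaces. We do not claim that the exponent in Theorem 6.2 is optimal.

## A. Proofs

### A.1. Theorem 4.2

The following three lemmas assume A1(H), A2 and A3. By Fact 3.1 we may fix $x^*\in\mathcal S$. The first lemma is the stability argument of Bousquet & Elisseeff (2002) and Shalev-Shwartz et al. (2010).

**Lemma A.1.** *Let $h$ be convex and Lipschitz, and let $\lambda>0$. Then $J=h+\lambda d(\cdot,x^*)^2$ has a unique minimizer $x_h$, and*

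$$J(x)\ge J(x_h)+\lambda d(x,x_h)^2\quad\text{for all }x. \tag{7}$$

*If $h'$ is also convex and $h-h'$ is $K$-Lipschitz, then $d(x_h,x_{h'})\le K/(2\lambda)$.*

*Proof.* A minimizer exists by Fact 3.1. By (1),

$$J(x_h)\le J([x_h,x]_t)\le(1-t)J(x_h)+tJ(x)-\lambda t(1-t)d(x,x_h)^2.$$

Rearranging and letting $t\to0$ gives (7), and hence uniqueness. Adding (7) for $h$ at $x_{h'}$ to (7) for $h'$ at $x_h$ gives $2\lambda d(x_h,x_{h'})^2\le K\,d(x_h,x_{h'})$. □

The next lemma is the main step. It concerns decisions that may depend on the observation on which they are scored, as in the relaxation of Rockafellar & Wets (1976). It says that such dependence gains very little unless a fixed finite partition can detect it. The proof adapts the usual argument for the Riesz representation theorem. An averaged form of the quasilinearization of Berg & Nikolaev (2008) takes the place of the inner product.

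Let $Z,Z'$ be independent with law $P$. A *random map* is a map $Y(z)=y(U,z)$ into $\mathcal X$, where $y$ is jointly measurable and $U$ is independent of $(Z,Z')$.

**Lemma A.2.** *For every $\theta>0$ there is a finite measurable partition of $\mathcal Z$, into cells of positive probability, with the following property. If $Y$ is a random map and $Y(Z)$ is independent of the cell containing $Z$, then*

$$\mathbb E\,l(Y(Z),Z)\ge\psi^*-\theta\,\big\|d(Y(Z),Y(Z'))\big\|_2 .$$

*Proof.* For deterministic measurable maps $y,y':\mathcal Z\to\mathcal X$, define

$$\Gamma(y)=\psi^*-\mathbb E\,l(y(Z),Z),\qquad s(y)=\big\|d(y(Z),y(Z'))\big\|_2,$$

$$Q(y,y')=\mathbb E\,d(y(Z),y'(Z'))^2-\mathbb E\,d(y(Z),y'(Z))^2 .$$

Since $\mathbb E\,l(y(Z'),Z)\ge\psi^*$, we have $\Gamma(y)\le\|L\|_2\,s(y)$. Let $\kappa\ge0$ be the least constant such that $\Gamma(y)\le\kappa s(y)$ for all $y$. If $\kappa\le\theta$, the trivial partition works, by conditioning on $U$ and applying Jensen's inequality. We therefore assume that $\delta=\theta/\kappa<1$.

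There is a map $y_0$ such that $s_0=s(y_0)>0$ and

$$\Gamma(y_0)>\kappa(1-\delta^2/2)s_0 .$$

By separability, every measurable map into $\mathcal X$ is a pointwise limit of finite-valued ones. By dominated convergence, we may thus take $y_0$ to be finite-valued. After changing it on a null set, its level sets have positive probability. These level sets form our partition.

Apply (1) to the geodesic $[a,b]$, and then twice to the geodesic $[a',b']$. This gives

$$\begin{aligned}d([a,b]_t,[a',b']_t)^2\le{}&(1-t)^2d(a,a')^2+t^2d(b,b')^2\\&+t(1-t)\{d(a,b')^2+d(a',b)^2-d(a,b)^2-d(a',b')^2\}.\end{aligned}$$

Given $y$, put $y_t(z)=[y_0(z),y(z)]_t$. Taking expectations in the last display yields

$$s(y_t)^2\le(1-t)^2s_0^2+2t(1-t)Q(y_0,y)+t^2s(y)^2 .$$

Convexity of the loss gives

$$(1-t)\Gamma(y_0)+t\,\Gamma(y)\le\Gamma(y_t)\le\kappa s(y_t).$$

Suppose that $s(y)>0$, and choose $t\in(0,1)$ with $t\,s(y)=\delta(1-t)s_0$. Divide by $(1-t)s_0$ and use $\sqrt{1+v}\le1+v/2$ to get

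$$\kappa\Big(1-\frac{\delta^2}2\Big)+\delta\,\frac{\Gamma(y)}{s(y)}\le\kappa\Big(1+\delta\,\frac{Q(y_0,y)}{s_0\,s(y)}+\frac{\delta^2}2\Big).$$

Since $\kappa\delta=\theta$, this rearranges to

$$\Gamma(y)\le\frac{\kappa}{s_0}\,Q(y_0,y)+\theta\,s(y). \tag{8}$$

If $s(y)=0$, then $y$ is almost surely constant. Hence $\Gamma(y)\le0=Q(y_0,y)$, and (8) holds again.

Apply (8) to $Y$ conditionally on $U$. By hypothesis, $y_0(Z)$ and $Y(Z)$ are independent. The pairs $(y_0(Z),Y(Z))$ and $(y_0(Z),Y(Z'))$ therefore have the same law, so $\mathbb E\,Q(y_0,Y)=0$. Finally, $\mathbb E\,s(Y)\le\|d(Y(Z),Y(Z'))\|_2$ by Jensen's inequality. □

For a partition $A_1,\dots,A_m$ with $p_j=P(A_j)>0$, let $f_j(x)=\mathbb E[l(x,Z)\mid Z\in A_j]$ and $\mathbf f=(f_1,\dots,f_m)$. Each $f_j$ is bounded, convex and Lipschitz, and $f=p\cdot\mathbf f$.

**Lemma A.3.** *As $\epsilon\searrow0$, we have $\sup_{x\in\mathcal S^\epsilon}\operatorname{dist}(\mathbf f(x),\mathbf f(\mathcal S))\to0$.*

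*Proof.* It suffices to show that $v\in\mathbf f(\mathcal S)$ whenever $f(w_k)\to\psi^*$ and $\mathbf f(w_k)\to v$. The sets $\{x:f_j(x)\le v_j+1/i\text{ for all }j\}$, $i\in\mathbb N$, are non-empty, closed, convex and decreasing. By Fact 3.1 they have a common point $x$. Then $\psi^*\le p\cdot\mathbf f(x)\le p\cdot v=\psi^*$. Hence $x\in\mathcal S$, and $\mathbf f(x)=v$ because every $p_j$ is positive. □

*Proof of Theorem 4.2.*

**Step 1: reduction to expectations.** In both cases of A1, Fact 3.1 gives $\mathcal S\ne\emptyset$. Let $(x_i)$ be dense in $\mathcal S$. Since $F$ is continuous in mean square, $F^*=\inf_iF(x_i)$ almost surely. Put $T_{n,k}=\min_{i\le k}\mathbb G_nl_{x_i}$ and $F_k^*=\min_{i\le k}F(x_i)$. Then

$$T_n\le\sqrt n\Big(\inf_{\mathcal S}\hat f_n-\psi^*\Big)\le T_{n,k}. \tag{9}$$

For fixed $k$, we have $T_{n,k}\rightsquigarrow F_k^*$ with convergence of means. Also $\mathbb EF_k^*\searrow\mathbb EF^*$. It is enough to prove

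$$\inf_n\mathbb ET_n>-\infty\qquad\text{and}\qquad\liminf_n\mathbb ET_n\ge\mathbb EF^*. \tag{10}$$

Indeed, the first statement and (9) make $F^*$ integrable. The second gives $\limsup_n\mathbb E|T_{n,k}-T_n|\le\mathbb EF_k^*-\mathbb EF^*$. This proves (5), from which (3) and, by (9), (4) follow.

Case (B) of (10) is proved at the end of Section A.2. We now prove case (H).

**Step 2: a stable approximate minimizer.** Fix $\eta>0$, and let $X$ minimize $\hat f_n+\eta n^{-1/2}d(\cdot,x^*)^2$. This is a symmetric function of the sample. It is measurable, since by (7) it is a limit of approximate minimizers chosen from a countable dense set. We have

$$\hat f_n(X)\le\hat f_n(x^*),\qquad \hat f_n(X)\le\hat\psi_n+\eta D^2/\sqrt n. \tag{11}$$

By Lemma A.1, replacing $Z_i$ by $z$ moves $X$ by at most

$$\frac{L(Z_i)+L(z)}{2\eta\sqrt n}. \tag{12}$$

Let $X'$ be obtained by replacing $Z_1$ by an independent copy. Then

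$$\mathbb Ef(X)-\mathbb E\hat f_n(X)=\mathbb E[l(X',Z_1)-l(X,Z_1)]\le\frac{\|L\|_2^2}{\eta\sqrt n}.$$

Together with (11), this gives $\mathbb ET_n\ge-\eta D^2-\|L\|_2^2/\eta$, which is the first part of (10). It also gives $\mathbb Ef(X)\to\psi^*$.

**Step 3: conditioning on cells.** Take the partition from Lemma A.2 with $\theta=\eta^2$. It does not depend on $n$. Let $\hat p_j=P_n(A_j)$ and $\gamma_n=\sqrt n(\hat p-p)$. Write $\mathbb E'$ for expectation conditional on the cells to which $Z_1,\dots,Z_n$ belong. Under this conditioning the observations are independent, and those in $A_j$ have law $P(\cdot\mid A_j)$.

Suppose that every cell is occupied. Let $i_j$ be the first index in cell $j$, and put $u_j=\mathbb E'\,l(X,Z_{i_j})$. By symmetry, $\mathbb E'\hat f_n(X)=\hat p\cdot u$. Thus

$$\sqrt n\big(\mathbb E'\hat f_n(X)-\psi^*\big)=\sqrt n\,(p\cdot u-\psi^*)+\gamma_n\cdot u. \tag{13}$$

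For $z\in A_j$, let $Y(z)$ be the point $X$ recomputed with $Z_{i_j}$ replaced by $z$. Take $Z,Z'$ independent of the sample, and keep the conditioning in force. Given $Z\in A_j$, the pair $(Y(Z),Z)$ has the law of $(X,Z_{i_j})$. In particular, $Y(Z)$ has the law of $X$ whichever cell contains $Z$, and $\mathbb E'\,l(Y(Z),Z)=p\cdot u$.

The observation replaced by $Z$ has law $P$, since $Z$ selects cell $j$ with probability $p_j$. Hence (12) gives $\|d(Y(Z),X)\|_2\le\|L\|_2/(\eta\sqrt n)$, and likewise for $Z'$. Lemma A.2 now yields

$$\sqrt n\,(p\cdot u-\psi^*)\ge-2\eta\|L\|_2 . \tag{14}$$

Furthermore, by (12),

$$|u_j-\mathbb E'f_j(X)|=\big|\mathbb E'[l(Y(Z),Z)-l(X,Z)\mid Z\in A_j]\big|\le\frac{\|L\|_2^2}{p_j\,\eta\sqrt n}. \tag{15}$$

The event that some cell is empty has exponentially small probability. On it, both the left side of (13) and $\gamma_n\cdot\mathbf f(X)$ are bounded by a deterministic multiple of $\sqrt n$. Since $\mathbb E\|\gamma_n\|^2\le1$, combining (11) and (13)–(15) gives

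$$\mathbb ET_n\ge\mathbb E[\gamma_n\cdot\mathbf f(X)]-\eta(D^2+2\|L\|_2)-o(1). \tag{16}$$

**Step 4: the Gaussian limit.** By Step 2 and Lemma A.3, the bounded variable $\operatorname{dist}(\mathbf f(X),\mathbf f(\mathcal S))$ tends to zero in probability. Let $G$ be a centered Gaussian process on $\mathcal L^2(P)$ with covariance $\operatorname{Cov}(h(Z),h'(Z))$. We may take $F(x)=G(l_x)$. Put $\gamma_j=G(1_{A_j})$. The Cauchy–Schwarz inequality and the multinomial central limit theorem give

$$\liminf_n\mathbb E[\gamma_n\cdot\mathbf f(X)]\ge\lim_n\mathbb E\inf_{x\in\mathcal S}\gamma_n\cdot\mathbf f(x)=\mathbb E\inf_i\gamma\cdot\mathbf f(x_i).$$

The variable $F(x_i)-\gamma\cdot\mathbf f(x_i)$ is uncorrelated with $\gamma$, and hence independent of it. Therefore

$$\gamma\cdot\mathbf f(x_i)=\mathbb E[F(x_i)\mid\gamma]\ge\mathbb E[F^*\mid\gamma]$$

for every $i$. By (16), $\liminf_n\mathbb ET_n\ge\mathbb EF^*-\eta(D^2+2\|L\|_2)$. Letting $\eta\to0$ completes the proof of (10). □

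### A.2. Theorem 4.3

We combine the affine minorant used by Guigues et al. (2017) with weak consistency, in the spirit of Artstein & Wets (1995). Let

$$a_x=l_{x^*}+\langle g,x-x^*\rangle,\qquad(\zeta_n,\xi_n)=\tau_n(P_n-P)(l_{x^*},g).$$

Then $a_x\le l_x$ and $Pa_x\ge\psi^*$ on $\mathcal X$. For $x\in\mathcal S$, these inequalities force $a_x=l_x$ almost surely. By separability, this holds simultaneously for all $x\in\mathcal S$. The set $\mathcal S_n$ is non-empty by Fact 3.1. Hence, almost surely,

$$\zeta_n+\inf_{x\in\mathcal S_n}\langle\xi_n,x-x^*\rangle\le\tau_n(\hat\psi_n-\psi^*)\le\tau_n\Big(\inf_{\mathcal S}\hat f_n-\psi^*\Big)=\zeta_n+\inf_{x\in\mathcal S}\langle\xi_n,x-x^*\rangle . \tag{17}$$

Let $\mathcal X_0$ be a countable dense subset of $\mathcal X$ containing $x^*$. Birkhoff's theorem extends to Bochner integrable functions by approximation with simple functions. So, on an event of probability one, $\hat f_n(w)\to f(w)$ and $\|P_ng_w-Pg_w\|\to0$ for all $w\in\mathcal X_0$.

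On this event, suppose that points $\hat x_n\in\mathcal S_n$ converge weakly to $x$ along a subsequence. By (2), for $w\in\mathcal X_0$,

$$\hat f_n(x^*)\ge\hat f_n(\hat x_n)\ge\hat f_n(w)+\langle P_ng_w,\hat x_n-w\rangle .$$

Passing to the limit gives $\psi^*\ge f(w)-(PL)\|x-w\|$. Letting $w\to x$ in norm shows that $x\in\mathcal S$.

For $u\in\mathcal B^*$, define

$$\omega_n(u)=\Big(\inf_{x\in\mathcal S}\langle u,x-x^*\rangle-\inf_{x\in\mathcal S_n}\langle u,x-x^*\rangle\Big)_+ .$$

This is measurable, because weak compactness gives

$$\inf_{\mathcal S_n}\langle u,\cdot\rangle=\lim_{k\to\infty}k\Big\{\inf_{\mathcal X}\big(\hat f_n+\langle u,\cdot\rangle/k\big)-\hat\psi_n\Big\}.$$

Since $\mathcal X$ is weakly sequentially compact, the preceding paragraph shows that, almost surely, $\omega_n(u)\to0$ for every $u$. Each $\omega_n$ is $2D$-Lipschitz, so the convergence is uniform on compact sets. Tightness of $(\xi_n)$ then gives $\omega_n(\xi_n)\to0$ in probability. By (17), this proves the expansion. The limit law follows from (17) and the continuous mapping theorem. □

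*Case (B) of Theorem 4.2.* By Fact 3.2, $\mathbb G_n(l_{x^*},g)$ converges weakly to a Gaussian pair $(\zeta,\xi)$ and has bounded second moments. Since $a_x=l_x$ on $\mathcal S$, the process $\zeta+\langle\xi,x-x^*\rangle$ is a continuous version of $F$. Theorem 4.3 therefore gives $T_n\rightsquigarrow F^*$. By (17), $|T_n|\le|\zeta_n|+D\|\xi_n\|$, so $(T_n)$ is bounded in $\mathcal L^2$. Its means converge, and (10) follows. □

### A.3. Theorem 4.4

(i) Put $\xi_n=\tau_nP_ng$. If $\|\xi_n\|$ is not bounded in probability, take $\phi=0$, so that $\tau_n\hat\psi_n=-\|\xi_n\|$.

Otherwise, let $(u_j)$ be dense in the unit ball of $\mathcal B^*$, and let $E_k$ be the span of $u_1,\dots,u_k$. A sequence that is bounded in probability is tight if, for each $\epsilon>0$, some $k$ satisfies

$$\limsup_n\mathbb P(\operatorname{dist}(\xi_n,E_k)>\epsilon)\le\epsilon$$

(Ledoux & Talagrand, 1991, Lemma 2.2). Since $(\xi_n)$ is not tight, there are $\epsilon>0$ and $n_1<n_2<\cdots$ with $\mathbb P(\operatorname{dist}(\xi_{n_k},E_k)>\epsilon)>\epsilon$ for all $k$.

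Choose summable $c_j>0$ with $\sum_{j>k}c_j\le\epsilon/(2\tau_{n_k})$ for every $k$, and let

$$\phi(x)=\sum_jc_j|\langle u_j,x\rangle| .$$

Then $f=\phi$ and $\mathcal S=\{0\}$. Restrict the minimization to those $x\in\mathcal X$ that annihilate $E_k$. The Hahn–Banach theorem gives

$$\tau_{n_k}\hat\psi_{n_k}\le-\operatorname{dist}(\xi_{n_k},E_k)+\epsilon/2 .$$

The right side is below $-\epsilon/2$ with probability greater than $\epsilon$.

(ii) Sufficiency is Theorem 4.2. If $\mathcal B^*$ does not have type 2, Fact 3.2 provides IID data and a centered square-integrable $g$ for which $\mathbb G_ng$ does not converge weakly. This sequence is not tight, since the scalar central limit theorem would identify all its subsequential limits. Now apply (i). In the first alternative, $T_n$ has no finite weak limit. In the second, $F^*=0$ but $T_n$ does not converge to $0$. □

### A.4. Theorem 5.1

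(i) For IID data, the subsampling law converges weakly in probability to the limit law of $T_n$ whenever that limit exists, $m\to\infty$ and $m/n\to0$ (Politis & Romano, 1994, Thm. 2.1). The claim thus follows from (3).

For the remaining parts, let $W_i\ge0$ be IID with mean 1 and finite variance. The loss $W\{l(x,Z)-\psi^*\}$ satisfies A2 and A3, and its solution set is $\mathcal S$. By (4) and C1,

$$\inf_{x\in\mathcal X}\frac1{\sqrt n}\sum_iW_i\{l(x,Z_i)-h^*(Z_i)\}=o_{\mathbb P}(1). \tag{18}$$

(ii) Put $v_i=l(\hat x_n,Z_i)-h^*(Z_i)$. The assumption on $\hat x_n$ gives $n^{-1/2}\sum_iv_i\le o_{\mathbb P}(1)$. Apply (18) with $W_i=1+\varepsilon_i$, where the $\varepsilon_i$ are uniform signs independent of everything else. Subtracting the two bounds gives

$$n^{-1/2}\sum_i\varepsilon_iv_i\ge-o_{\mathbb P}(1).$$

By symmetry and the Paley–Zygmund inequality, conditionally on $(v_i)$, the event

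$$\sum_i\varepsilon_iv_i\le-\tfrac12\Big(\sum_iv_i^2\Big)^{1/2}$$

has probability at least $3/32$. It follows that $n^{-1}\sum_iv_i^2\to0$ in probability, and hence that $\hat\sigma_n\to\sigma$. Since $F^*\sim\mathrm N(0,\sigma^2)$, Slutsky's lemma completes the proof.

(iii) Apply (18) with exponential weights and with unit weights. Since $n^{-1}\sum_iW_i\to1$,

$$\sqrt n\Big(\inf_{\mathcal X}f_n^{\rm b}-\hat\psi_n\Big)=\frac1{\sqrt n}\sum_i(W_i-1)\{h^*(Z_i)-\psi^*\}+o_{\mathbb P}(1).$$

By Lindeberg's theorem, the sum converges conditionally to $\mathrm N(0,\sigma^2)$ for almost every data sequence. By Markov's inequality, the conditional probability that the remainder exceeds any fixed positive level in absolute value tends to zero in probability. □

### A.5. Proposition 5.2

Almost surely, every binary pattern of length $n$ occurs as $(Z_1^j,\dots,Z_n^j)$ for some $j\ge1$. Choose $j$ so that $Z_i^j=1$ exactly when $W_i=0$. Let $\pi_n$ be the fraction of zero weights, which tends to $1/e$ in probability. For $t\in[0,1]$,

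$$\hat f_n(te_j)=\hat\psi_n+t\pi_n,\qquad\mathbb B_n(te_j)=\mathbb B_n(0)-\sqrt n\,t\pi_n,$$

and $\mathbb B_n(0)=O_{\mathbb P}(1)$. Taking $t=1$ and $t=s_n$, respectively, gives

$$\hat\iota_n\le\mathbb B_n(0)-\pi_n(\sqrt n-s_n^{-1}),\qquad\tilde\iota_n\le\mathbb B_n(0)-\pi_n\sqrt n\,s_n .$$

Both bounds tend to $-\infty$ in probability. □

### A.6. Corollaries 5.3 and 6.1

For Corollary 5.3, apply (5) to each problem. The two finite minima converge jointly by the multivariate central limit theorem. Then let $k\to\infty$.

For Corollary 6.1, let $(x_i)$ be dense in $\mathcal S$, and let $w_{i,n}\in\mathcal X_n$ approximate $x_i$ as assumed. By A2 and A3,

$$\sqrt n\{\hat f_n(w_{i,n})-\psi^*\}-\mathbb G_nl_{x_i}\to0\quad\text{in }\mathcal L^2 .$$

Hence, for every $k$,

$$T_n\le\sqrt n\Big(\inf_{\mathcal X_n}\hat f_n-\psi^*\Big)\le T_{n,k}+o_{\mathbb P}(1),$$

and (5) gives the result. □

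### A.7. Theorem 6.2

Let $a_x$ be as in Section A.2, and put $r_x=l_x-a_x\ge0$. On $\mathcal X$ we have $r\le1/2$. Define the convex function $\tilde f_n(x)=P_na_x+Pr_x$. Then

$$\tilde T_n=\sqrt n\Big(\inf_{\mathcal X}\tilde f_n-\psi^*\Big),\qquad\hat f_n(x)-\tilde f_n(x)=(P_n-P)r_x .$$

A non-negative function with a 1-Lipschitz gradient satisfies $\|\nabla r\|^2\le2r$. Thus $\|x-x'\|\le b$ implies

$$|r_x-r_{x'}|\le2b\sqrt{r_{x'}}+b^2\qquad\text{and}\qquad r_x\le2r_{x'}+2b^2. \tag{19}$$

Set $\lambda=n^{-5/8}$ and $b=n^{-3/8}$. Let $\hat X$ and $\tilde X$ minimize $\hat f_n+\lambda\|\cdot-x^*\|^2$ and $\tilde f_n+\lambda\|\cdot-x^*\|^2$ over $\mathcal X$. Evaluating each objective at the other minimizer gives

$$n^{-1/2}|T_n-\tilde T_n|\le\lambda+|(P_n-P)r_{\hat X}|+|(P_n-P)r_{\tilde X}|. \tag{20}$$By Lemma A.1, each minimizer moves by at most $1/(\lambda n)=b$ when one observation is replaced. Comparison with $x^*$, together with $\langle Pg,x-x^*\rangle\ge0$, shows that $P_nr_{\hat X}$ and $Pr_{\tilde X}$ are at most $\|(P_n-P)g\|$. This norm has mean at most $n^{-1/2}$.

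Let $X$ be either minimizer. Let $X^i$ and $X^{ij}$ be obtained by replacing the indicated observations with those of an independent second sample. Then

$$\rho:=\mathbb E\,Pr_X=\mathbb E\,r_{X^1}(Z_1)\le4n^{-1/2},$$

where for $\hat X$ we used symmetry and the second part of (19).

We finish with a second-moment argument of the kind used by Feldman & Vondrák (2018). Put $V_i=r_{X^i}(Z_i)-Pr_{X^i}$. For $j\ne i$, define $V_i^j$ in the same way with $X^{ij}$ in place of $X^i$. By (19),

$$\mathbb E\Big|(P_n-P)r_X-\frac1n\sum_iV_i\Big|\le4b\sqrt\rho+2b^2 .$$

Also $\mathbb EV_i^2\le\rho$. The variable $V_i^j$ does not depend on $Z_j$, whereas $V_j$ and $V_j^i$ integrate to zero over $Z_j$. Consequently,

$$\mathbb EV_iV_j=\mathbb E(V_i-V_i^j)(V_j-V_j^i)\le\mathbb E(V_i-V_i^j)^2\le8b^2\rho+2b^4 .$$

It follows that

$$\mathbb E|(P_n-P)r_X|\le C'\big(\sqrt{\rho/n}+b\sqrt\rho+b^2\big)\le C''n^{-5/8}$$

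for absolute constants $C'$ and $C''$. Substitution in (20) proves the theorem. □

### A.8. Corollaries 7.1 and 7.2

For Corollary 7.1, let $\mathcal E$ be the Sobolev space $W^{1,k+2}((0,1)^k)$. It is isomorphic to a closed subspace of an $\mathcal L^{k+2}$ space, and it is separable, reflexive and of type 2. By Morrey's inequality, it embeds continuously and densely in $C([0,1]^k)$. The probability measures therefore form a bounded, convex and weakly compact subset of $\mathcal B=\mathcal E^*$. This is A1(B).

By Kantorovich duality,

$$l(\mu,\nu)=\sup_\varphi\Big\{\int\varphi\,d\mu+\int\varphi^c\,d\nu\Big\},$$

where $\varphi^c$ is the $c$-transform and the supremum may be restricted to functions with $\varphi(0)=0$ and $\operatorname{Lip}(\varphi)\le\operatorname{Lip}(c)$. These functions form a bounded subset of $\mathcal E$. Hence $l(\cdot,\nu)$ is convex and Lipschitz in the norm of $\mathcal B$, uniformly in $\nu$. The loss is also bounded and weakly continuous in $\nu$, so A2 and A3 hold.

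For Corollary 7.2, Minkowski's inequality gives $\hat f_n(x)^{1/q}\ge d(x,o)-\hat f_n(o)^{1/q}$, and the same inequality holds for $f$. Let $R=2f(o)^{1/q}+1$. The closed ball of radius $R$ about $o$ contains $\mathcal S$. With probability tending to one, restricting to this ball leaves $\hat\psi_n$ unchanged. On the ball, the loss is convex with Lipschitz constant $q\{R+d(o,z)\}^{q-1}$, which is square integrable. Theorem 4.2 applies. □
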